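# Exact Bayesian ReLU Networks Approach Uniform Confidence Outside the Convex Hull of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian approximations of the weight posterior keep the confidence of a ReLU classifier below one infinitely far from the data. The known bounds weaken as the training set grows, and guarantees of uniform confidence have required attaching a separate model to the network. We show that exact Bayesian inference needs no such attachment. We consider multi-class networks of any depth with the usual Gaussian prior and a conjugate hyperprior on the output scale. The inputs have compact connected support, and the labels come from a generic nondegenerate ReLU teacher. As the sample grows, the prediction becomes Bayes-optimal on the support. It also comes within $O(\sqrt\rho)$ of the uniform distribution at all points beyond any fixed distance from the convex hull of the support. Here $\rho$ is the largest ratio of a layer's width to that of the preceding hidden layer. No linearization or probit approximation is used. A Bayesian treatment of the last two layers suffices, whereas one of the last layer alone can fail completely.

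## 1 Introduction

A classifier should be confident where its training data justify confidence, and should admit ignorance elsewhere. With $k$ classes, complete ignorance means giving each class probability $1/k$. Point estimates of ReLU networks behave in the opposite way: their confidence generically tends to one along rays leaving the data (Hein et al., 2019).

Kristiadi et al. (2020) gave a theoretical reason to expect Bayesian methods to help. In binary classification, a Gaussian distribution over the weights, even over the last layer only, makes the approximate predictive confidence converge to a limit below one. This limit can be close to one, however, and the bound on it deteriorates as the covariance shrinks. Kristiadi et al. (2021) traced the problem to the quadratic growth of the variance of a finite network, and reached $1/k$ at infinity by adding a Gaussian process with cubic variance growth. Both results concern approximations. They leave open whether Bayesian inference itself removes overconfidence, and whether the effect survives a large training set.

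We answer both questions positively in the teacher–student setting, for networks whose widths taper toward the output. The exact predictive distribution is nearly uniform, and this begins at the boundary of the convex hull of the data. The reason is that the posterior moves the kinks of unneeded neurons out of the data region. The few remaining neurons must then produce all the observed nonlinearity, which forces the output scale up. Outside the hull, the displaced kinks act at this large scale with random signs and overwhelm the extrapolated signal.

This paper makes three contributions:

(i) a near-uniform confidence guarantee for the exact posterior, at any depth and for any number of classes, in the limit of infinite data;

(ii) the same guarantee when only the last two layers are Bayesian, and a version with polynomial sample size for one hidden layer; and

(iii) two converses, showing that the convex hull cannot in general be replaced by the support, nor two layers by one.

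Section 2 states the results, and Section 3 compares them with earlier work. All proofs are in Appendix A.

## 2 Analysis

### 2.1 Preliminaries

**Definitions.** We write $|\cdot|$ for the Euclidean and Frobenius norms. The softmax ignores a common shift of the logits, so we take logits in $H=\{v\in\mathbb R^k:\sum_i v_i=0\}$, identified isometrically with $\mathbb R^{k-1}$. A network with input $x\in\mathbb R^n$ and hidden widths $N_1,\dots,N_L$ is defined by
$$
\phi_0(x)=(x,1),\qquad z_l=W_l\phi_{l-1},\qquad \phi_l=\big(N_l^{-1/2}\,\mathrm{ReLU}(z_l),\,1\big),\qquad f=\tau z_{L+1}.
$$
Under the prior $\Pi$, all entries of $W_1,\dots,W_{L+1}$ are independent standard Gaussians. Independently, $\tau^{-2}$ has a Gamma distribution with shape $a>0$ and rate $b>0$. This is the usual width scaling with a conjugate hyperprior on the output layer (Neal, 1996). We set $N_{L+1}=k-1$ and call
$$
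\rho=\max_{1\le l\le L}N_{l+1}/N_l
$$
the *taper* of the network. The predictive distribution given a dataset $\mathcal D$ is
$$
p(y=i\mid x,\mathcal D)=\int \mathrm{softmax}(f(x),i)\,\Pi(d\theta\mid\mathcal D),\qquad \theta=(W_1,\dots,W_{L+1},\tau).
$$

Let $K\subset\mathbb R^n$ be a compact set containing the training inputs. A hidden neuron is *on* if its pre-activation is positive throughout $K$, *off* if it is negative throughout $K$, and *switching* otherwise. Put $\|g\|_K=\sup_K|g|$ and
$$
\kappa(g)=\|g\|_K\Big/\inf_{A\text{ affine}}\|g-A\|_K\ \ge1,
$$
with $\kappa(g)=\infty$ if $g$ is affine on $K$.

A *teacher* $f^*$ is a ReLU network with $L$ hidden layers of widths $n_l\le N_l$. It generates $\mathcal D_m$ by drawing $m$ independent inputs from a distribution with support $K$, and their labels from $\mathrm{softmax}(f^*)$. We call it *admissible* if it is not affine on $K$ and, when $L\ge2$, every hidden layer has an active neuron at each point of $K$. "Almost every teacher" refers to Lebesgue measure on its $p$ parameters.

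**Problem statement.** Our starting point is the following guarantee, in which $\sigma$ is the logistic function.

**Theorem 2.1** (Kristiadi et al., 2020). *Consider a binary classifier with logit $w^\top\phi(x)$, where $\phi$ is a fixed ReLU network and $w\sim\mathcal N(\mu,\Sigma)$. Under the probit approximation, the limit of its confidence at $\delta x$ as $\delta\to\infty$ is at most $\sigma\big(|\mu|/\sqrt{\pi\lambda_{\min}(\Sigma)/8}\big)$.*

For a Laplace approximation with fixed features and noisy labels, $\lambda_{\min}(\Sigma)$ is typically of order $1/m$, so this bound tends to one. We seek to control the much stronger quantity
$$
\mathrm{gap}_\eta(\mathcal D)=\sup_{x:\ \mathrm{dist}(x,\,\mathrm{conv}K)\ge\eta}\ \max_i\Big|\,p(y=i\mid x,\mathcal D)-\frac1k\Big|,\qquad\eta>0 .
$$
The supremum includes points at distance $\eta$ from the hull as well as arbitrarily distant ones.

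### 2.2 Main Results

**Theorem 2.2** (All-layer posterior). *Let $K$ be compact and connected. For almost every admissible teacher, the following hold almost surely.*

*(a) $p(y=i\mid x,\mathcal D_m)\to\mathrm{softmax}(f^*(x),i)$ uniformly on $K$, for every class $i$.*

*(b) For every $\eta>0$,*
$$
\limsup_{m\to\infty}\ \mathrm{gap}_\eta(\mathcal D_m)\le C\,\kappa(f^*)\sqrt\rho,
$$
*where $C$ depends only on $K,\eta,k,L,p$ and $a$.*

The constant is independent of the widths and of the hyperprior's rate $b$. In particular, no prior variance has to be tuned on outliers. The bound vanishes whenever the ratios of consecutive widths tend to zero, however slowly.

The main work lies in an inequality that holds for every dataset. Let $\mathcal S(r,\kappa)$ be the event that each hidden layer has at most $r$ switching neurons and that $\kappa(f)\le\kappa$.

**Theorem 2.3** (Arbitrary data). *Let $K$ be any compact set, $r\in\mathbb N$ and $\kappa\ge1$. For every dataset with inputs in $K$,*
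$$
\mathrm{gap}_\eta(\mathcal D)\le C\kappa\sqrt\rho+\Pi\big(\mathcal S(r,\kappa)^c\mid\mathcal D\big),
$$
*where $C$ depends only on $K,\eta,k,L,r$ and $a$.*

Retaining some posterior variance is not enough to prove this. The extrapolated mean must be negligible compared with the standard deviation. About half the neurons of a layer may be on, and their weights are coupled to the data through all later layers. The proof shows that their contribution to the mean cancels, layer by layer, up to order $\sqrt\rho$.

As in the approximate setting, most of the network can be kept fixed.

**Corollary 2.4** (Last two layers). *Let $K$ be compact and connected, and let $\psi$ be any fixed continuous feature map. Place on top of $\psi$ a Bayesian network with one hidden layer of width $N$. For almost every one-hidden-layer teacher $f^*$ on these features that is not affine on $\psi(K)$, almost surely*
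$$
\limsup_{m\to\infty}\ \sup_{x:\ \mathrm{dist}(\psi(x),\,\mathrm{conv}\,\psi(K))\ge\eta}\ \max_i\Big|p(y=i\mid x,\mathcal D_m)-\frac1k\Big|\le\frac{C\kappa(f^*)}{\sqrt N},
$$
*where $\kappa$ and $C$ refer to the set $\psi(K)$.*

If $\psi$ is a ReLU network, then $\delta\mapsto\psi(\delta x)$ is eventually affine. It is therefore eventually constant, or it enters the region in the corollary and stays there. The corollary thus covers every ray on which a point-estimated head can become arbitrarily confident.

For one hidden layer we can remove the exceptional set of teachers and bound the sample size.

**Theorem 2.5** (Finite samples). *Let $L=1$ and $N_1=N$. Let $K$ be a convex body on which the input density is bounded away from zero. For every teacher that is not affine on $K$ and every $\eta>0$, there is a constant $C$, independent of $N$ and $m$, such that*
$$
\mathbb E\,\mathrm{gap}_\eta(\mathcal D_m)\le C/\sqrt N\qquad\text{for all }m\ge N^C .
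$$

### 2.3 Limits of the Guarantee

With one hidden layer, the posterior becomes certain of the teacher's logits on the whole convex hull, including holes that contain no data. Together with Theorem 2.2, this identifies the boundary of the hull as the place where the prediction turns uniform.

**Proposition 2.6** (Inside the hull). *Let $L=1$, and let $K$ be the closure of a bounded connected open set. For almost every teacher, almost surely $p(y=i\mid x,\mathcal D_m)\to\mathrm{softmax}(f^*(x),i)$ uniformly on $\mathrm{conv}K$.*

The exact posterior succeeds by keeping features that are linearly dependent on $K$ but not outside it. Without such features, the protection given by a Bayesian last layer disappears as data accumulate.

**Proposition 2.7** (Last layer only). *Let the logits be $V\phi$, where $\phi$ is a fixed ReLU network whose coordinates are linearly independent on $K$. Give $V$ any prior with a positive density. Suppose $\phi(\delta x)=\delta u+u_0$ for large $\delta$. For almost every true $V^*$ such that $V^*u$ has a unique largest class entry, almost surely*
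$$
\lim_{m\to\infty}\ \liminf_{\delta\to\infty}\ \max_i p(y=i\mid\delta x,\mathcal D_m)=1 .
$$

## 3 Related Work

The closest results are those of Kristiadi et al. (2020, 2021). Eschenhagen et al. (2021) extended the first to several classes and to mixtures of Laplace approximations, again using a probit approximation and a bound that depends on the covariance. Meinke and Hein (2020) and Meinke et al. (2022) guarantee low far-away confidence by combining the classifier with density models or a discriminator. Ulmer and Cinà (2021) show that common uncertainty scores of ReLU classifiers converge to constants far from the data. Wilson et al. (2026) find little difference between last-layer and all-layer linearized models. To our knowledge, near-uniform confidence has not previously been proved for the exact posterior of an ordinary ReLU network.

Nagayasu and Watanabe (2023) bound the Bayesian free energy by making surplus neurons inactive on the input support. We borrow this construction in Lemma A.6 and Theorem 2.5. The neutralization of surplus components is also familiar from overfitted mixtures (Rousseau and Mengersen, 2011). Kobialka et al. (2026) and Rügamer (2026) study the weight-space geometry and residual uncertainty of overparametrized posteriors. Roy et al. (2024) study directions that are invisible on the training data in Laplace approximations.

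Several tools have earlier sources. We use the Gaussian conditional structure of successive layers, as in Lee et al. (2018) and Aitchison et al. (2021). Small taper is a finite-width counterpart of the layer-by-layer limit of Lee et al. Lemma A.7 uses the functional dimension of Grigsby et al. (2022), and our condition on active neurons is the transparency condition of Phuong and Lampert (2020). Consistency comes from Doob (1949). The covering step in Theorem 2.5 follows the method of Ghosal et al. (2000).

## 4 Conclusion

Exact Bayesian inference can make a ReLU classifier both optimal on the data and almost maximally uncertain outside their convex hull, even with unlimited data. Our guarantee assumes a realizable teacher, connected support, tapering widths and a hyperprior on the output scale. Its constants may grow quickly with the input dimension and the size of the teacher. Networks with equal hidden widths, sample-size bounds at greater depth, and tractable approximations that preserve the effect remain open.

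## Appendix A: Proofs

### A.1 Proof of Theorem 2.3

In this subsection, constants $c,C>0$ depend only on $K,\eta,k,L,r,a$ and may change from line to line. We may assume that $\rho$ is below a small constant, since otherwise the claim is trivial. Then every hidden width $N_l\ge1/\rho$ is large.

We may also assume that $\mathcal S(r,\kappa)$ has positive posterior probability. Let $Q$ be the posterior conditioned on it, and let $\mathbb E$ denote expectation under $Q$. Fix $x$ with $\mathrm{dist}(x,\mathrm{conv}K)\ge\eta$. It suffices to prove
$$
\big|\mathbb E\,\mathrm{softmax}(f(x),i)-1/k\big|\le C\kappa\sqrt\rho. \tag{1}
$$

**Notation.** Let $U_l$ and $J_l$ be the sets of switching neurons and on neurons of layer $l$, and let $Z_l=z_l|_K$. Let $S_l=\mathrm{span}\,\phi_l(K)$, with orthogonal projection $P_l$. Let $F_l\subset C(K)$ be the span of the coordinates of $\phi_l$. The coordinates of non-switching neurons belong to $F_{l-1}$, so under $Q$
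$$
\dim S_l=\dim F_l\le D:=n+1+Lr .
$$
Put $\widehat W_l=W_lP_{l-1}$ and $X_l=|\widehat W_l|^2$. When the layer is clear, $w_j$ denotes the $j$th row of $\widehat W_l$. For $u\in S_l$, write $|u|_K=\|u\cdot\phi_l\|_K$, and write $u_{\rm b}$ for its last (bias) coordinate.

Call layer $l$ *thick* if $|J_l|\ge4D^2N_{l+1}$, and *thin* otherwise. Set $R_l=U_l$ for thick layers and $R_l=U_l\cup J_l$ for thin ones, and define
$$
Y_l=\sum_{j\in R_l}(1+|w_j|^2).
$$

The density $dQ/d\Pi$ is a function of $f|_K$ and $U_1,\dots,U_L$. This has two consequences.

**(I) Weights unseen on $K$ keep their prior.** Under $\Pi$, we can generate the weights successively as $W_l=G_lP_{l-1}+G_l'(I-P_{l-1})$, with independent standard Gaussian matrices $G_l,G_l'$. The functions $Z_l$ depend only on the unprimed matrices. Hence, under $Q$, the primed matrices remain independent standard Gaussians, independent of the unprimed ones and of $\tau$. With $s_l=|(I-P_l)\phi_l(x)|$, we can therefore write
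$$
z_l(x)=\widehat W_l\phi_{l-1}(x)+s_{l-1}\xi_l, \tag{2}
$$
where $\xi_l$ is standard Gaussian and independent of $\mathcal G_l=\sigma(\tau,G_1,\dots,G_{L+1},G'_1,\dots,G'_{l-1})$.

**(II) A layer can be resampled.** Under $\Pi$, given $(W_{\le l},Z_{l+1})$, the law of $(Z_{l+2},\dots,Z_{L+1},\tau)$ depends only on $Z_{l+1}$. The $Q$-law of $(W_{\le l},Z_{l+1})$ thus has a $\Pi$-density depending only on $(U_1,\dots,U_l,Z_{l+1})$. Consequently, the law of $W_l$ given $W_{<l}$, $U_l$, $Z_{l+1}$ and any further functions of $W_{\le l}$ is the same under $Q$ and $\Pi$.

To compute such laws, note that under $\Pi$, given $W_{\le l}$, the coordinates of $Z_{l+1}$ are independent Gaussians in $F_l$. In a basis of $F_l$, their covariance is the positive definite matrix $\Gamma=\sum_j\phi_{l,j}\phi_{l,j}^\top$. Their joint density is proportional to
$$
\Lambda=(\det\Gamma)^{-N_{l+1}/2}e^{-X_{l+1}/2},\qquad X_{l+1}=\sum_jZ_{l+1,j}^\top\Gamma^{-1}Z_{l+1,j}. \tag{3}
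$$
The last identity holds because $\widehat W_{l+1}$ is the matrix of least norm that produces $Z_{l+1}$.

**Lemma A.1.** *We have $\mathbb EX_l\le CN_l$ for $l\le L+1$. For $l\le L$, we also have $\mathbb EY_l\le CN_{l+1}$ and $Q(X_l>2DN_l)\le C\rho$.*

*Proof.* Condition on the hidden weights and on $f|_K$. These determine $dQ/d\Pi$ and $T=\tau^2X_{L+1}$. By (3), $\tau^{-2}$ is then Gamma distributed with shape $a+(k-1)\dim S_L/2$ and rate $b+T/2$. Hence $\mathbb EX_{L+1}\le2a+kD$.

Now let $l\le L$ and $d=\dim S_{l-1}$. Let $R$ be a set of neurons of layer $l$ determined by their statuses (on, off or switching). Let $t$ be the norm of the submatrix $(w_j)_{j\in R}$; the case $R=\emptyset$ is trivial. Condition on $W_{<l}$, the statuses, the other rows, the direction of this submatrix, and $Z_{l+1}$. Changing $t$ alters neither the statuses nor $F_l$. By (II), $t$ has density
$$
q(t)\propto t^{d|R|-1}e^{-t^2/2}\Lambda(t),
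$$
where $\Gamma=\Gamma'+t^2\Gamma''$ with $\Gamma',\Gamma''\succeq0$. The determinant is nondecreasing in $t$, so
$$
t\,\partial_t\log\Lambda\le\sum_jZ_{l+1,j}^\top\Gamma^{-1}(t^2\Gamma'')\Gamma^{-1}Z_{l+1,j}\le X_{l+1}.
$$
Let $g$ be nondecreasing and Lipschitz, with values in $[0,1]$. Integrate $(tgq)'$, using $\liminf_{t\to0}tq(t)=0$, which follows from the integrability of $q$. This gives
$$
\mathbb E\big[g(t)(t^2-d|R|)\big]\le\mathbb E[tg'(t)]+\mathbb EX_{l+1}. \tag{4}
$$
Taking $g=1$ and $R$ the whole layer gives $\mathbb EX_l\le DN_l+\mathbb EX_{l+1}$. The first claim follows by downward induction. Taking $g=1$ and $R=R_l$ gives the second, since $|R_l|\le CN_{l+1}$.

For the third, take the whole layer and $g(t)=\min\{1,(t^2/(DN_l)-1)_+\}$. Then $tg'\le4$, and (4) yields $DN_l\,Q(X_l>2DN_l)\le4+CN_{l+1}$. ∎

Let $\mathcal E_l$ be the event that $X_j\le2DN_j$ for all $j\le l$, with $\mathcal E_0$ the sure event. On $\mathcal E_l$ we have $|\phi_j|^2\le2D|\phi_{j-1}|^2+1$ on $K$. Hence $\|\phi_j\|_K\le C$ for $j\le l$.

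For a fixed hidden layer $l$, abbreviate $N=N_l$, $N'=N_{l+1}$, $\psi=\phi_{l-1}$ and $S=S_{l-1}$. Let $e$ be the projection onto $S$ of the last standard basis vector. Then $|e|\le1$, $e\cdot\psi=1$ on $K$, and $e\cdot v=v_{\rm b}$ for $v\in S$.

Let $\gamma$ be the standard Gaussian measure on $S$. Let $\mathcal C=\{w\in S:w\cdot\psi>0\text{ on }K\}$, and let $\nu$ be $\gamma$ conditioned on $\mathcal C\cup-\mathcal C$. With $\xi\sim\mathcal N(0,1)$, define
$$
h(w)=\frac{\mathbb E_\xi\,\mathrm{ReLU}(w\cdot\psi(x)+s_{l-1}\xi)}{|\psi(x)|},\qquad
\Sigma=\int_{\mathcal C}ww^\top d\nu,\qquad
\mu=\int_{\mathcal C}w\,h(w)\,d\nu .
$$
The function $h$ is 1-Lipschitz and satisfies $0\le h(w)\le1+|w|$.

The next lemma says that conditioning a neuron to be on barely affects directions that are small on $K$.

**Lemma A.2.** *On $\mathcal E_{l-1}$ we have $\gamma(\mathcal C)\ge c$, $cI\preceq\Sigma\preceq CI$ and $|\mu|\le C$. Moreover, every $v\in S$ satisfies*
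$$
|2\Sigma v-v|\le C|v|_K,\qquad |v\cdot\mu|\le C|v|_K+\frac{|v\cdot\psi(x)|}{|\psi(x)|}.
$$

*Proof.* The cone $\mathcal C$ contains a ball of radius $c$ around $e$, and $\dim S\le D$. This gives the first three bounds.

For a nonnegative Lipschitz function $g$, put
$$
I_g(v)=\int_{\mathcal C}\big((w\cdot v)g-\partial_vg\big)\,d\gamma=-\frac{d}{dt}\Big|_{t=0}\int_{\mathcal C+tv}g\,d\gamma .
$$
This is linear in $v$. If $v\cdot\psi\ge0$ on $K$, then $\mathcal C+tv\subset\mathcal C$ for $t\ge0$, so $I_g(v)\ge0$. Applying this to $|v|_K\,e\pm v$ shows that $|I_g(v)|\le|v|_K\,I_g(e)$ for every $v$.

Take $g=\mathrm{ReLU}(\pm w\cdot v')$ for a unit vector $v'$ and subtract. This gives $|v'\cdot(2\Sigma v-v)|\le C|v|_K$. The last bound follows by taking $g=h$, since $|\partial_vh|\le|v\cdot\psi(x)|/|\psi(x)|$. ∎

The empirical counterparts of $\Sigma$ and $\mu$ are
$$
M=\frac1N\sum_{j\in J_l}w_jw_j^\top,\qquad\hat\mu=\frac1N\sum_{j\in J_l}w_jh(w_j).
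$$
If layer $l$ is thick and $\mathcal E_{l-1}$ holds, set
$$
\Delta_l=\min\Big\{1,\ |M-\Sigma|+|\hat\mu-\mu|+\big||J_l|/N-\tfrac12\big|\Big\}.
$$
Otherwise set $\Delta_l=0$.

**Lemma A.3.** $\mathbb E\Delta_l^2\le C\rho$.

*Proof.* Let $\mathcal H$ be generated by $W_{<l}$, $U_l$, the rows $(w_j)_{j\in U_l}$, $Z_{l+1}$ and the event that the layer is thick. Work on the intersection of that event with $\mathcal E_{l-1}$.

The rows in $J_l$ almost surely span $S$. Hence $F_l$ is spanned by $F_{l-1}$ and the switching features, and does not depend on the non-switching rows. These rows enter (3) only through
$$
\Gamma(M)=\Gamma'+TMT^\top,\qquad Tv=v\cdot\psi|_K,\quad\Gamma'\succeq0 .
$$
Let $\bar\nu=\nu^{\otimes(N-|U_l|)}$. By (II), their conditional density with respect to $\bar\nu$ is
$$
q=1_{\rm thick}\Lambda(M)\Big/\int1_{\rm thick}\Lambda\,d\bar\nu .
$$

Let $X^\circ$ be the expression for $X_{l+1}$ in (3) evaluated at $\Gamma(I)$. It is $\mathcal H$-measurable. With $\lambda=\min\{1,\lambda_{\min}(M)\}$, we have
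$$
\lambda\,\Gamma(I)\preceq\Gamma(M)\preceq\max\{1,\lambda_{\max}(M)\}\,\Gamma(I). \tag{5}
$$
Since $\rho$ is small, with $\bar\nu$-probability at least $1/2$ the layer is thick and $cI\preceq M\preceq CI$. Using this event to bound the denominator of $q$ gives
$$
q^2\le1_{\rm thick}\,e^{C(N'+X^\circ)}\lambda^{-\alpha},\qquad\alpha=DN'.
$$

We claim that $\int1_{\rm thick}\lambda^{-\alpha}d\bar\nu\le e^{CN'}$. Given $J_l$, form $B=\lfloor|J_l|/D\rfloor\ge4\alpha$ disjoint blocks of $D$ rows from $J_l$. Let $\lambda_i$ be the least eigenvalue of $\sum ww^\top$ over block $i$. The $\lambda_i$ are independent, and $N\lambda_{\min}(M)\ge\sum_i\lambda_i$.

Each block has bounded density with respect to Gaussian measure. The least singular value of a square Gaussian matrix of order at most $D$ is below $t$ with probability at most $Ct$. Hence $\Pr(\lambda_i\le t)\le C\sqrt t$, and the mean of $e^{-\lambda_i/t}$ is at most $C\sqrt t$. Chernoff's bound gives
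$$
\Pr\Big(\sum_i\lambda_i\le tB\Big)\le(Ct)^{B/2}.
$$
Since $B/2\ge2\alpha$, integrating this tail shows that the conditional mean of $\lambda^{-\alpha}$ is at most $(CN/B)^\alpha$. We have $B\ge cN$ except with probability $e^{-cN}$. On the exceptional event, $(N/B)^\alpha\le(N/\alpha)^\alpha\le c^{-\alpha}e^{cN}$. This proves the claim.

Bernstein's inequality gives $\bar\nu(\Delta_l>t)\le Ce^{-cNt^2}$; the bias of order $r/N$ is absorbed in the constants. By Cauchy–Schwarz,
$$
Q(\Delta_l>t\mid\mathcal H)\le e^{C(N'+X^\circ)-cNt^2},
$$
and therefore
$$
\mathbb E[\Delta_l^2\mid\mathcal H]\le\min\{1,\ C(N'+X^\circ)/N\}.
$$
If $X_l\le2DN$, then $M\preceq2DI$, and (5) gives $X^\circ\le2DX_{l+1}$. Thus
$$
\mathbb E\Delta_l^2\le C(N'+\mathbb EX_{l+1})/N+Q(X_l>2DN)\le C\rho
$$
by Lemma A.1. ∎

Define the normalized fluctuation of the test features by
$$
\zeta_l=\big(\phi_l(x)-\mathbb E[\phi_l(x)\mid\mathcal G_l]\big)\big/|\phi_{l-1}(x)| .
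$$
By (2), given $\mathcal G_l$, its coordinates are independent and centered. Their variances are at most $1/N_l$ and their fourth moments at most $C/N_l^2$. In particular, $\mathbb E|P_l\zeta_l|^2\le D/N_l$. Collecting the errors, we obtain
$$
\varepsilon:=\sum_{l=1}^L\Big(\sqrt{Y_l/N_l}+\Delta_l+|P_l\zeta_l|\Big),\qquad\mathbb E\varepsilon^2\le C\rho . \tag{6}
$$

We next show that a fixed fraction of each test feature vector is unseen on $K$.

**Lemma A.4.** *There is an event $\mathcal E\subset\mathcal E_L$ with $Q(\mathcal E^c)\le C\rho$ on which*
$$
c|\phi_0(x)|\le s_l\le|\phi_l(x)|\le C|\phi_0(x)|\qquad(1\le l\le L).
$$

*Proof.* Lemma A.1 gives $Q(\mathcal E_L^c)\le C\rho$. Each event discarded below also has probability at most $C\rho$. By (2),
$$
|\phi_l(x)|^2\le1+2|\phi_{l-1}(x)|^2(X_l+|\xi_l|^2)/N_l .
$$
Discarding the events $|\xi_l|^2>2N_l$ gives the upper bounds.

For the lower bound at $l=1$, discard $\Delta_1>1/8$. Whether the layer is thick or thin, at least $N_1/4$ of its neurons are then off. The density (3) does not depend on their weights. By (II), given the statuses, their full rows of $W_1$ are independent Gaussians conditioned on being off.

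Let $\bar x$ be the point of $\mathrm{conv}K$ nearest to $x$, and put $v=(x-\bar x)/|x-\bar x|$. The vector $w^\circ=(v,\,-v\cdot\bar x-\eta/2)$ has norm at most $C$ and satisfies
$$
w^\circ\cdot\phi_0\le-\eta/2\ \text{ on }K,\qquad w^\circ\cdot\phi_0(x)\ge|x-\bar x|/2\ge c|\phi_0(x)| .
$$
All rows in a ball of radius $c$ around $w^\circ$ are therefore off and have activation at least $c|\phi_0(x)|$ at $x$. Except with probability $e^{-cN_1}$, at least $cN_1$ rows lie in this ball. Every vector of $S_1$ vanishes on their coordinates, so $s_1\ge c|\phi_0(x)|$.

For $l\ge2$, condition on $\mathcal G_l$ and assume the bounds at layer $l-1$. At least half the rows satisfy $|w_j|^2\le4D$. Since $s_{l-1}\ge c|\phi_{l-1}(x)|$, the corresponding coordinates of $\zeta_l$ have variance at least $c/N_l$. By Chebyshev's inequality, $|\zeta_l|^2\ge c$ except with probability $C/N_l$.

Let $S'$ be the span of $S_l$ and $\mathbb E[\phi_l(x)\mid\mathcal G_l]$. The projection of $\zeta_l$ onto $S'$ has mean square at most $(D+1)/N_l$. By Markov's inequality, except with probability $C/N_l$,
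$$
s_l\ge|\phi_{l-1}(x)|\,\mathrm{dist}(\zeta_l,S')\ge c|\phi_0(x)| . \qquad ∎
$$

The last lemma controls the extrapolated signal. For $u\in S_l$, put
$$
\chi_l(u)=|u\cdot\phi_l(x)|/|\phi_0(x)|+|u_{\rm b}| .
$$

**Lemma A.5.** *On $\mathcal E$, for every $1\le l\le L$ and $u\in S_l$ there is $u'\in S_{l-1}$ such that*
$$
|u'|\le C|u|,\qquad\|u\cdot\phi_l-u'\cdot\phi_{l-1}\|_K\le C\varepsilon|u|,
$$
$$
\chi_l(u)\le C\big(\chi_{l-1}(u')+|u'|_K+\varepsilon|u|\big).
$$

*Proof.* The vector $u$ vanishes on off neurons. Define
$$
u'=u_{\rm b}e+N^{-1/2}\sum_{j\in J_l\setminus R_l}u_jw_j .
$$
The first bound follows from $X_l\le2DN$. On $K$, the difference in the second bound equals $N^{-1/2}\sum_{j\in R_l}u_j\mathrm{ReLU}(w_j\cdot\psi)$. Its absolute value is at most $C|u|\sqrt{Y_l/N}$.

At the test point,
$$
u\cdot\phi_l(x)=u_{\rm b}+|\psi(x)|\Big(N^{-1/2}\sum_{j\le N}u_jh(w_j)+u\cdot P_l\zeta_l\Big). \tag{7}
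$$
Inside the parentheses, the last term and the terms with $j\in R_l$ contribute at most $C\varepsilon|u|$. If the layer is thin, nothing else remains and $|u'|_K=|u_{\rm b}|$, which proves the third bound.

Suppose the layer is thick. If $\Delta_l$ exceeds a small constant, the third bound follows from $\chi_l(u)\le C|u|$. Otherwise $M\succeq cI$. Write $u=\sum_i\alpha_i\phi_l(x_i')$ with $x_i'\in K$, and put $v=\sum_i\alpha_i\psi(x_i')$. Then $u_j=N^{-1/2}w_j\cdot v$ for $j\in J_l$, and $u_{\rm b}=e\cdot v$. It follows that
$$
u'=(M+ee^\top)v,\qquad c|v|^2\le v^\top Mv\le|u|^2,\qquad N^{-1/2}\sum_{j\in J_l}u_jh(w_j)=v\cdot\hat\mu .
$$
Moreover,
$$
(\Sigma+ee^\top)(v-2u')=(\Sigma-M)v+(u'-2\Sigma u')-2u'_{\rm b}\,e .
$$
Lemma A.2 therefore gives
$$
|v-2u'|\le C\big(\varepsilon|u|+|u'|_K+|u'_{\rm b}|\big).
$$
Finally,
$$
|u_{\rm b}|\le2|u'_{\rm b}|+|v-2u'|,\qquad |v\cdot\hat\mu|\le\Delta_l|v|+C|v-2u'|+2|u'\cdot\mu| .
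$$
Bounding $|u'\cdot\mu|$ by Lemma A.2 and substituting in (7) proves the claim. ∎

*Proof of (1).* Work on $\mathcal E$, and let $u$ be a row of $\widehat W_{L+1}$. Applying Lemma A.5 through all layers produces $u_0\in S_0$ with
$$
\|u\cdot\phi_L-u_0\cdot\phi_0\|_K\le C\varepsilon|u|,\qquad\chi_L(u)\le C\big(\chi_0(u_0)+|u|_K+\varepsilon|u|\big).
$$
Since $|\cdot|_K$ is a norm on the fixed space $S_0$, we have $\chi_0(u_0)\le2|u_0|\le C|u_0|_K$. Thus
$$
\chi_L(u)\le C(|u|_K+\varepsilon|u|). \tag{8}
$$

On $K$, the functions $u\cdot\phi_L$ are the coordinates of $f/\tau$, and the functions $u_0\cdot\phi_0$ are affine. So $f/\tau$ is within $C\varepsilon\sqrt{X_{L+1}}$ of an affine map on $K$. Because $\kappa(f/\tau)=\kappa(f)\le\kappa$, we get $\|f/\tau\|_K\le C\kappa\varepsilon\sqrt{X_{L+1}}$. Now (8) and Lemma A.4 give
$$
|\widehat W_{L+1}\phi_L(x)|\le C\kappa\,\varepsilon\sqrt{X_{L+1}}\;s_L .
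$$

By (2), $f(x)=\tau\big(\widehat W_{L+1}\phi_L(x)+s_L\xi_{L+1}\big)$. A centered isotropic Gaussian on $H$ is invariant under permutations of the classes, so its mean softmax is exactly uniform. The total variation distance between $\mathcal N(v,s^2I)$ and $\mathcal N(0,s^2I)$ is at most $|v|/s$. Conditioning on $\mathcal G_{L+1}$, we conclude that
$$
\big|\mathbb E\,\mathrm{softmax}(f(x),i)-1/k\big|\le Q(\mathcal E^c)+C\kappa\sqrt{\mathbb E\varepsilon^2\ \mathbb EX_{L+1}}\le C\kappa\sqrt\rho,
$$
by (6) and Lemma A.1. ∎

### A.2 Proofs of Theorem 2.2 and Corollary 2.4

We use Doob's theorem in the following form (Doob, 1949; Miller, 2018). Consider a measurable, identifiable model with Polish parameter and sample spaces, and a Borel set $A$ of parameters. For prior-almost every true parameter $g$, the posterior probability of $A$ under independent sampling converges almost surely to $1_A(g)$.

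**Lemma A.6.** *Let $A\subset C(K,H)$ be Borel. For almost every teacher, $\Pi(f|_K\in A\mid\mathcal D_m)\to1_A(f^*|_K)$ almost surely.*

*Proof.* The parameter $f|_K$ is identifiable, because $K$ is the input support and the softmax is injective on $H$. Doob's theorem gives the conclusion outside a set of functions of prior probability zero.

Consider the subnetwork on the first $n_l$ neurons of each layer. After absorbing the scaling factors, its parameters have a positive density on $\mathbb R^p$. Given these parameters, all other neurons are off with positive probability, since $K$ is compact. In that case $f$ agrees with the subnetwork on $K$. Hence the teachers whose restrictions lie in a prior-null set form a Lebesgue-null set. ∎

Fix a countable dense set $K_0\subset K$. Let $\mathcal T$ be the set of restrictions to $K$ of all teachers; when $L\ge2$, keep only those that are injective on $K_0$. The set of all restrictions is $\sigma$-compact, so $\mathcal T$ is Borel.

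**Lemma A.7.** *Almost every admissible teacher lies in $\mathcal T$. Moreover, $\Pi$-almost surely, $f|_K\in\mathcal T$ implies that each hidden layer has at most $p+L$ switching neurons.*

*Proof.* Fix distinct $x,x'\in K_0$ and the teacher's activation patterns at both points. Then $f^*(x)-f^*(x')$ is a polynomial in the parameters. For $L\ge2$, admissibility provides a path of neurons active at $x$.

If this path is not active at $x'$, its monomial starting at the first-layer bias has coefficient $1$. If it is active at $x'$, its monomial starting at input $i$ has coefficient $x_i-x_i'$, which is nonzero for some $i$. In both cases the polynomial is nonzero, so it vanishes only on a null set. A countable union proves the first claim.

For the second claim, let $g$ be the first coordinate of $f$. Almost surely no pre-activation vanishes on $K_0$, so each $g(x)$ with $x\in K_0$ is locally smooth in $\theta$. The values that functions in $\mathcal T$ take in this coordinate at $p+1$ given points lie in a locally Lipschitz image of $\mathbb R^p$. They therefore form a null set in $\mathbb R^{p+1}$. Preimages of null sets under submersions are null. Hence, almost surely on $\{f|_K\in\mathcal T\}$, the gradients $\nabla_\theta g(x)$, $x\in K_0$, span a space of dimension at most $p$.

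The block of this gradient belonging to $W_{l+1}$ is $d(x)\phi_l(x)^\top$, where $d(x)=\partial g(x)/\partial z_{l+1}$. For $l=L$, the vector $d(x)$ is nonzero. For $l<L$, it is a nonzero polynomial on every activation pattern with an active neuron in each layer, so it is almost surely nonzero on such patterns.

Two points at which the same layer is entirely inactive have the same output. By injectivity, $d(x)$ thus vanishes at no more than $L$ points of $K_0$. At the other points, linearly independent vectors $\phi_l(x)$ give linearly independent gradients. Therefore $\dim F_l=\dim S_l\le p+L$.

It remains to show that the switching features of a layer are almost surely linearly independent. Reveal the neurons in order, and write the next pre-activation as $g_0+\beta$, revealing its bias $\beta$ last. Since $K$ is connected, $g_0(K)$ is an interval. Up to a null event, the neuron switches exactly when $-\beta$ lies in the interior of this interval. For these values of $\beta$, the functions $\mathrm{ReLU}(g_0+\beta)$ are linearly independent, since they have distinct kinks as functions of $g_0$. Only finitely many of them lie in the span of the earlier features, and $\beta$ avoids these values almost surely. ∎

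*Proof of Theorem 2.2.* Apply Lemma A.6 to a countable base of the topology of $C(K,H)$. The posterior of $f|_K$ then concentrates in every neighborhood of $f^*|_K$, which proves (a).

Apply it also to the sets $\mathcal T\cap\{g:\kappa(g)\le j\}$, $j\in\mathbb N$. By Lemma A.7, the posterior probability of $\mathcal S(p+L,\lceil\kappa(f^*)\rceil)$ tends to one. Theorem 2.3 now gives (b). ∎

*Proof of Corollary 2.4.* The distribution of $\psi(x)$ has compact connected support $\psi(K)$. Apply Theorem 2.2 to it, with $L=1$ and $\rho=(k-1)/N$. ∎

### A.3 Proof of Theorem 2.5

Constants may now depend on everything except $N$ and $m$, and $\mathbb E$ averages over the data. We may assume that $N$ is large. Put
$$
\epsilon=m^{-1/8},\qquad t=m^{-1/(64n)},
$$
and assume $m\ge N^{384n}$, so that $N\le t^{-1/6}$. By Theorem 2.3, it suffices to find constants $r,\kappa$ with $\mathbb E\,\Pi(\mathcal S(r,\kappa)^c\mid\mathcal D_m)\le C/m$.

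We use the following fact twice.

(†) In a fixed finite-dimensional space of Lipschitz functions on a convex body, each $g$ satisfies $|g|\ge\frac12\sup|g|$ on a set of volume at least $c$.

This holds because the unit ball of the space is uniformly Lipschitz.

**Step 1: the evidence.** Let $\ell(\theta)$ be the likelihood ratio with respect to $f^*$. Changing $f$ by at most $1/m$ on $K$ changes $\log\ell$ by at most $2$. Let $p_0>0$ be the prior probability that a neuron is not switching.

With prior probability at least $p_0^Nm^{-C}$, the following all hold:

- $\tau\in[\sqrt N,2\sqrt N]$;
- the first $n_1$ rows of $W_1$ are within $c/m$ of the teacher's;
- all other neurons are non-switching, and $|W_1|^2\le CN$.

In that case, some $V$ with $|V|\le C$ satisfies $\|\tau V\phi_1-f^*\|_K\le1/(2m)$. Since $\dim S_1\le n+1+n_1$, the event $|(W_2-V)P_1|\le c/(m\sqrt N)$ has conditional probability at least $m^{-C}$. It implies $\|f-f^*\|_K\le1/m$.

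Hence $\int\ell\,d\Pi\ge p_0^Nm^{-C_1}$ for every dataset and some constant $C_1$. As $\mathbb E\ell(\theta)=1$, every fixed event $A$ satisfies
$$
\mathbb E\,\Pi(A\mid\mathcal D_m)\le p_0^{-N}m^{C_1}\Pi(A). \tag{9}
$$
By (9), we may discard the event $\tau<t$, of prior mass at most $Ce^{-c/t^2}$. We may also discard the event that some parameter exceeds $e^{\sqrt m}$ in absolute value, of prior mass at most $CNe^{-c\sqrt m}$.

**Step 2: closeness to the teacher.** Call $\theta$ *close* if $|f-f^*|\le\epsilon$ outside a subset of $K$ of volume at most $\epsilon$. If $\theta$ is not close, the squared Hellinger distance for one observation is at least $c\epsilon^3$. Hence $\mathbb E\sqrt{\ell(\theta)}\le e^{-cm^{5/8}}$.

A grid divides the remaining parameters that are not close into at most $e^{CN\sqrt m}$ sets, on each of which $f|_K$ varies by at most $1/m$. Choose one representative from each. A probability is at most its square root, so the expected posterior mass of their union is at most
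$$
C\big(p_0^{-N}m^{C_1}\big)^{1/2}e^{CN\sqrt m}e^{-cm^{5/8}}\le C/m .
$$

Suppose $\theta$ is close. Let $A$ be a best affine approximation of $f$ on $K$, with error $d$. Applying (†) to the span of $f^*$ and the affine maps gives $\|f^*-A\|_K\le2(d+\epsilon)$. Since $f^*$ is not affine, $d\ge c$. Also $\|f\|_K\le\|f^*\|_K+3d+2\epsilon$. Thus $\kappa(f)$ is bounded by a constant.

**Step 3: the number of switching neurons.** Let $w_j$ now denote the full $j$th row of $W_1$, let $\omega_j=w_j/|w_j|$, and let $v_j$ be the $j$th column of $W_2$. Call a switching neuron $j$ *exposed* if:

- $|w_j|\ge t$ and $|v_j|\ge t$;
- its kink hyperplane contains the center of a ball of radius $t$ inside $K$;
- both $\pm\omega_j$ are at distance at least $t$ from the normalized nonzero rows of the teacher and of all other switching neurons.

We claim that a close network with $\tau\ge t$ has no exposed neuron. Suppose $j$ is exposed, and consider the disc of radius $t/2$ in its hyperplane around the given center. Each of the other unit vectors $\omega$ has a component of length at least $t/\sqrt2$ orthogonal to $\omega_j$. So the maximum of $|\omega\cdot\phi_0|$ on the disc is at least $ct^2$.

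An affine function is smaller in absolute value than $\lambda$ times its maximum on at most a fraction $C\lambda$ of a disc. By a union bound, some point of the disc is the center of a ball of radius $ct^2/N\ge ct^3$ that lies in $K$ and meets no other kink. On this ball, $f-f^*$ is an affine map plus $\tau N^{-1/2}v_j\mathrm{ReLU}(w_j\cdot\phi_0)$.

The slope of $w_j\cdot\phi_0$ is at least $c|w_j|$, because this function vanishes somewhere in $K$. After rescaling the ball, (†) gives $|f-f^*|\ge ct^7$ on a set of volume at least $ct^{3n}$. Both quantities exceed $\epsilon$, which contradicts closeness.

A switching neuron that is not exposed either has a defect involving only its own weights, or is within $t$ of another switching neuron up to sign. The first alternative has prior probability at most $Ct$. For the ball condition, this uses that every point of $K$ is within $Ct$ of the center of a ball of radius $t$ inside $K$.

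Consider $s$ given neurons that form the switching set, none of them exposed. In either increasing or decreasing order of index, at least $s/2$ of them have a defect of their own or are near an earlier one. Given the earlier neurons, each such event has probability at most $CNt$. The prior probability of having more than $r$ switching neurons, none exposed, is therefore at most
$$
\sum_{s>r}N^sp_0^{N-s}\,2^{s+1}(CNt)^{s/2}\le p_0^N(Ct^{1/4})^r .
$$
For a sufficiently large constant $r$, (9) bounds the expected posterior mass of this event by $1/m$. ∎

### A.4 Proofs of Propositions 2.6 and 2.7

*Proof of Proposition 2.6.* Write $K=\overline\Omega$ with $\Omega$ open and connected. Consider two one-hidden-layer networks that agree on $K$. Using $\mathrm{ReLU}(-s)=\mathrm{ReLU}(s)-s$, write their difference as an affine map plus ReLU terms with distinct hyperplanes.

A hyperplane meeting the interior of $\mathrm{conv}K$ has points of $\Omega$ on both sides, so it meets $\Omega$. It does so at some point lying on none of the other hyperplanes. The difference vanishes near that point, so the coefficient of this term is zero. The difference is thus affine on $\mathrm{conv}K$, and hence zero there.

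So $f|_K$ determines $f|_{\mathrm{conv}K}$. For each closed ball in $C(\mathrm{conv}K,H)$, the restrictions to $K$ of the networks in that ball form a $\sigma$-compact set. Applying Lemma A.6 to these sets, for balls with rational radii and centers in a countable dense set, proves the claim. ∎

*Proof of Proposition 2.7.* Linear independence makes $V$ identifiable. By Doob's theorem, for almost every $V^*$ the posterior concentrates in every neighborhood of $V^*$. The matrices $V$ for which $Vu$ has the same unique largest class $i$ as $V^*u$ form such a neighborhood. On it, $\mathrm{softmax}(V\phi(\delta x),i)\to1$ as $\delta\to\infty$. Fatou's lemma completes the proof. ∎
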